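\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm,algpseudocode}
\usepackage[margin=3cm]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\widetilde O}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\prox}{prox}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\begin{document}
\title{Below the Frank-Wolfe Barrier: Optimal Rank and Product Complexity for Distributed Learning with the Trace Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the training of a $d\times m$ linear predictor under a trace norm constraint when the examples are spread over several machines. To reach accuracy $\eps$, distributed Frank-Wolfe builds a model of rank $O(1/\eps)$ and exchanges $\tO(\eps^{-2})$ vectors of length $d+m$ per machine, or $\tO(\eps^{-3/2})$ with the Lanczos method. We show that $\tO(\eps^{-2/3})$ vectors in total are enough, for every smooth convex loss, as soon as the features have bounded mean square norm. The bound is the cube root of the original guarantee and is smaller than the number of Frank-Wolfe epochs. It needs no strong convexity, spectral gap or low-rank optimum. We prove a matching lower bound for all randomized algorithms based on matrix-vector products, already for multi-task least squares. We also determine the rank needed for accuracy $\eps$: it is $\Theta(\eps^{-1/2})$ for least squares and $\Theta(\eps^{-1/3})$ for multinomial logistic regression.
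\end{abstract}

\section{Introduction}

The trace norm is the usual convex tool for making many tasks or classes share a few features. Given examples $x_1,\dots,x_n\in\R^d$ and convex losses $\ell_i:\R^m\to\R$, which contain the labels, the training problem is
\begin{equation}\label{eq:problem}
\min_{W\in\R^{d\times m}}F(W)=\frac1n\sum_{i=1}^n\ell_i(W^\top x_i)\quad\text{s.t. }\|W\|_*\le\mu .
\end{equation}
We call a feasible $W$ an \emph{$\eps$-solution} if $F(W)$ is within $\eps$ of the minimum. We are interested in data held by several machines, with $d$ and $m$ so large that vectors can be transmitted but $d\times m$ matrices cannot.

Frank-Wolfe (FW) algorithms suit this setting because each step needs only a leading pair of singular vectors of the gradient \citep{hazan,jaggi}. \citet{zheng} compute this pair by a distributed power method. Their algorithm, \textsc{DFW-Trace}, finds an $\eps$-solution in $O(1/\eps)$ epochs and $\tO(\eps^{-2})$ rounds of vector messages. They observed much better behavior on multi-task regression and multi-class classification, and asked whether additional assumptions would give faster rates. For general smooth objectives there is a barrier: every $\eps$-solution may have rank $\Omega(1/\eps)$.

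This paper shows that the barrier is absent from the learning problems \eqref{eq:problem}, and finds what replaces it. The only property of the features that we use is that their mean square norm is bounded. We make three contributions. First, we give an algorithm that solves \eqref{eq:problem} in $\tO(\eps^{-2/3})$ rounds, each carrying $O(d+m)$ numbers per machine. Second, we prove that no algorithm based on matrix-vector products has a better exponent. Third, we find the optimal rank of an $\eps$-solution, up to constants, for both applications of \citet{zheng}.

Section~\ref{sec:back} gives the background and our assumption. Section~\ref{sec:main} presents the baselines, the algorithm and the three theorems. Section~\ref{sec:rel} covers related work. Full proofs are in the appendices.

\section{Background}\label{sec:back}

We write $\|\cdot\|$ for the Euclidean and Frobenius norms and $\|\cdot\|_\op$ for the spectral norm, and we set $p=d+m$. The letters $c,C$ denote positive absolute constants whose values may change.

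\subsection{Frank-Wolfe Algorithm}

On the trace norm ball, a FW step moves the iterate towards $-\mu uv^\top$, where $u,v$ are leading singular vectors of the gradient. For a $\beta$-smooth objective, $t$ steps give rank at most $t$ and error $O(\beta\mu^2/t)$. This trade-off is tight in general \citep{jaggi}. For instance, every matrix of rank $r/2$ has error at least $\mu^2/(4r)$ on $\frac12\|W-\frac\mu rI_r\|^2$. Written in the form \eqref{eq:problem} with the square loss, however, this example has features of mean square norm $r$.

\subsection{Specialization to Linear Predictors}

\begin{assumption}\label{ass}
The features satisfy $\frac1n\sum_i\|x_i\|^2\le1$. Each $\ell_i$ is convex with $\beta$-Lipschitz gradient. A number $L$ is known such that $\frac1n\sum_i\|\nabla\ell_i(W^{*\top}x_i)\|^2\le L^2$ at a minimizer $W^*$.
\end{assumption}

The problem then has two dimensionless parameters,
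\[
\kappa=\beta\mu^2/\eps\qquad\text{and}\qquad\Lambda=L\mu/\eps .
\]
We assume $\kappa\ge1$, increasing $\beta$ if needed. The notation $\tO$ hides a power of $\ln(p(\kappa+\Lambda+2))$.

Let $X\in\R^{n\times d}$ have rows $x_i^\top/\sqrt n$, and let $\phi(Z)=\frac1n\sum_i\ell_i(\sqrt n\,Z_i)$, where $Z_i$ is the $i$-th row of $Z$. Then $F(W)=\phi(XW)$, the function $\phi$ is $\beta$-smooth, $\|X\|\le1$ and $\|\nabla\phi(XW^*)\|\le L$.

\subsection{Applications}

\noindent\textbf{Multi-task least squares.} Here $\ell_i(z)=\frac12\|z-y_i\|^2$ with $\frac1n\sum_i\|y_i\|^2\le1$. Thus $F(W)=\frac12\|XW-Y\|^2$ with $\|X\|,\|Y\|\le1$. Since $F(W^*)\le F(0)$, we can take $\beta=L=1$.

\medskip\noindent\textbf{Multinomial logistic regression.} Here $\ell_i(z)=\ln\sum_le^{z_l}-z_{y_i}$ and $\|x_i\|\le1$. We can take $\beta=1$ and $L=\sqrt2$ for any number of classes.

\section{Distributed Trace Norm Minimization for Linear Predictors}\label{sec:main}

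The examples are partitioned arbitrarily among $N$ workers, all connected to a master. In one \emph{round}, the master broadcasts $O(p)$ real numbers and each worker returns $O(p)$ real numbers. The total communication is therefore $O(Np)$ times the number of rounds. If the workers hold the rows of a matrix $A\in\R^{n\times m}$, one round computes a product with $X^\top A$ and one with its transpose.

\subsection{Baseline Strategies}

\noindent\textbf{Distributed Frank-Wolfe.} For $L$-Lipschitz losses, the analysis of \textsc{DFW-Trace} gives $O(\kappa)$ epochs of $\tO(\Lambda)$ power iterations each. The Lanczos method lowers the second factor to $\tO(\sqrt\Lambda)$ \citep{kw}.

\medskip\noindent\textbf{Truncated statistics.} For least squares, worker $j$ can send the best rank-$r$ approximations of $X_j^\top X_j$ and $X_j^\top Y_j$. This changes the objective by $O((\mu^2+\mu)/r)$, so $r=O(\kappa+\Lambda)$ is enough. The cost is still of order $1/\eps$, and the method is specific to the square loss.

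\begin{table}[t]
\centering
\caption{Total number of rounds to reach accuracy $\eps$, up to logarithms, for $\Lambda\ge1$.}
\smallskip
\begin{tabular}{lccc}
\hline
Algorithm & Rounds & When $\beta=L=\mu=1$ & Rank\\
\hline
\textsc{DFW-Trace} & $\kappa\Lambda$ & $\eps^{-2}$ & $\kappa$\\
FW with Lanczos & $\kappa\sqrt\Lambda$ & $\eps^{-3/2}$ & $\kappa$\\
Theorem~\ref{thm:upper} & $\sqrt\kappa+(\kappa\Lambda)^{1/3}$ & $\eps^{-2/3}$ & $\sqrt\kappa$\\
\hline
\end{tabular}
\end{table}

\subsection{Proposed Approach}

\noindent\textbf{Algorithm.} Rescale $W$ and $\phi$ so that $\mu=\eps=1$, $\beta=\kappa$ and $L=\Lambda$. A \emph{density matrix} is a positive semidefinite $p\times p$ matrix of trace one. If $M_{12}$ denotes the upper right $d\times m$ block, then $M\mapsto2M_{12}$ maps the density matrices onto the unit trace norm ball. Define
\[
\cX M=2XM_{12},\qquad
\cX^*A=\begin{pmatrix}0&X^\top A\\A^\top X&0\end{pmatrix},\qquad
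M(A)=\frac{\exp(-\cX^*A/\eta)}{\tr\exp(-\cX^*A/\eta)} .
\]
The matrix $M(A)$ is a smoothed solution of the FW subproblem for the gradient $X^\top A$. It minimizes $\langle\cX M,A\rangle+\eta S(M)$ over density matrices, where $S(M)=\tr(M\ln M)+\ln p\in[0,\ln p]$. Let $-\Psi(A)$ be the minimum value. Then $\nabla\Psi(A)=-\cX M(A)$, and the smoothed dual of \eqref{eq:problem} is to minimize $\phi^*+\Psi$, where $\phi^*$ is the convex conjugate.

A primal-dual method solves this problem in about $\sqrt\kappa$ epochs. The difficulty is that its iterates $M_t$ have full rank. We track them by explicit matrices that gain only $\tO(1)$ rank per epoch on average. For this to work, the path $(M_t)$ must not oscillate at any time scale. We enforce this by tying each iterate to \emph{all} earlier ones, with the heavy-tailed weights
\begin{equation}\label{eq:tau}
\sum_{j\ge1}\tau_jz^j=1-(1-z)^{1-1/q},
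\end{equation}
where $q$ is logarithmic. Algorithm~\ref{alg} gives the method, and Appendix~\ref{app:upper} fixes its parameters.

\begin{algorithm}[t]
\caption{Distributed primal-dual algorithm with long memory}\label{alg}
\begin{algorithmic}[1]
\State $A^{(0)}\gets0$, \ $h_{-1}\gets\phi^*$
\For{$i=0,\dots,J-1$}\Comment{stage}
\State $h_i\gets h_{i-1}+\frac{u}{2\rho_i}\|\cdot-A^{(i)}\|^2$; \ $A_0,A_{-1}\gets A^{(i)}$; \ $C_t\gets0$ for $t\le0$
\For{$t=1,\dots,T$}\Comment{epoch}
\State \textbf{Workers:} $C_t\gets\big(\sum_{j\ge1}\tau_jC_{t-j}+\gamma_i\eta\,(2A_{t-1}-A_{t-2})\big)/(1+\gamma_i\eta)$
\State \textbf{All:} build an explicit random estimate $\widehat M_t$ of $M_t=M(C_t)$ \Comment{Lemmas~\ref{lem:exp}, \ref{lem:track}}
\State \textbf{Workers:} $A_t\gets\prox_{\rho_ih_i}(A_{t-1}+\rho_i\cX\widehat M_t)$
\EndFor
\State \textbf{Workers:} $A^{(i+1)}\gets\frac1T\sum_{t=1}^TA_t$
\EndFor
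\State \textbf{All:} round $M(A^{(J)})$ to a density matrix $\widehat M$ of rank $O(\sqrt\kappa)$
\State \textbf{Output:} $2\widehat M_{12}$
\end{algorithmic}
\end{algorithm}

\medskip\noindent\textbf{Analysis.} Our main result is the following.

\begin{theorem}[Convergence]\label{thm:upper}
Under Assumption~\ref{ass}, with probability at least $2/3$, Algorithm~\ref{alg} returns an $\eps$-solution of rank $O(\sqrt\kappa)$ within
\[
\tO\big(\sqrt\kappa+(\kappa\Lambda)^{1/3}\big)
\]
rounds. For both applications and $\eps\le\min(1,\mu^2)$, this is $\tO(\mu\,\eps^{-2/3})$.
\end{theorem}

\begin{proof}[Sketch]
The weights \eqref{eq:tau} cost only a constant factor in the usual telescoping sum. In exchange they control $\sum_{s<t}\|M_t-M_s\|_*^2/(t-s)^2$. Since $\|X\|\le1$, this quantity bounds the total variance of our estimates, which use $\tO(\sqrt\kappa)$ products with the matrices $M_t$. The gradients $X^\top C_t$ move slowly in trace norm, so the master can track them to spectral error $g\ge1$ in $\tO(\sqrt\kappa+\Lambda/g)$ rounds. With this preconditioner, a product with $M_t$ takes $\tO(\sqrt g)$ rounds. Balancing the two costs gives the bound. Appendix~\ref{app:upper} has the details.
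\end{proof}

\subsection{Optimality}

For least squares, a \emph{product algorithm} is a randomized algorithm that accesses the data through adaptive products of the matrix $[X\ Y]^\top[X\ Y]$ with vectors. It may otherwise compute anything, and its queries need not lie in the span of earlier answers. One query gives $\nabla F(W)v$ or $\nabla F(W)^\top u$ at any $W$. Both FW baselines and Algorithm~\ref{alg} are product algorithms.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $\eps\le c\min(1,\mu^2)$ and $d,m\ge C\mu\eps^{-2/3}$. A product algorithm that finds an $\eps$-solution with probability $2/3$ on every least squares instance with $\|X\|,\|Y\|\le1$ needs $\Omega(\mu\,\eps^{-2/3})$ products in the worst case.
\end{theorem}

Theorem~\ref{thm:upper} is therefore tight in both $\mu$ and $\eps$, up to logarithms. The hard instance (Appendix~\ref{app:lower}) has about $\mu/\sqrt\eps$ features of large variance. An accurate predictor must use most of them, and each one that it uses requires solving an ill-conditioned linear system.

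The size of the model obeys a different law, which depends on the loss.

\begin{theorem}[Optimal rank]\label{thm:rank}
Let $\eps\le c\min(1,\mu^2)$. The smallest $r$ such that every instance, of any dimensions, has an $\eps$-solution of rank at most $r$ is
\begin{enumerate}
\item $\Theta\big((\mu^2/\eps)^{1/2}\big)$ for multi-task least squares;
\item $\Theta\big((\mu^2/\eps)^{1/3}\big)$ for multinomial logistic regression.
\end{enumerate}
\end{theorem}

The second rank is reached by a random compression that does not look at the data (Appendix~\ref{app:rank}). The master can apply it to the output of Algorithm~\ref{alg} without further queries, losing a constant factor in accuracy and in success probability.

\begin{remark}[Scope]
Theorem~\ref{thm:lower} concerns products, and does not bound the bits sent by protocols with arbitrary encodings. It shows that Theorem~\ref{thm:upper} is optimal for least squares. We do not know whether the exponent $2/3$ can be lowered for the logistic loss alone.
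\end{remark}

\subsection{Implementation}

Each worker stores its own rows of $A_t$ and $C_t$, and these are never sent. The function $h_i$ is a sum over examples, so its proximal map is local. By Moreau's identity it reduces to the proximal maps of the losses, which we assume are computed exactly. For least squares these maps are affine. Every dual iterate then has the form $XB+bY$ with $B$ and $b$ known to the master, which is why Algorithm~\ref{alg} is a product algorithm. The estimates $\widehat M_t$ are broadcast as low-rank increments. All other local work is linear algebra of polynomial size, in exact arithmetic. We have not optimized local time, memory or logarithmic factors, and we make no claim about practical speed.

\section{Related Work}\label{sec:rel}

Besides \citet{zheng}, distributed trace norm learning was studied by \citet{wang} and \citet{zhuo}. Faster FW methods are known under strong convexity, growth conditions or low rank of the optimum \citep{garber16,azhhl,garber26}. Without such conditions, the best earlier product count that we know for smooth losses is the $\tO(\eps^{-3/2})$ of FW with Lanczos.

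Our algorithm uses several known ideas. Sketched matrix exponentials appear in \citet{ak} and \citet{cdst}. The primal-dual step is that of \citet{cp}, and the outer loop is the recursive regularization of \citet{az18}. Attraction to one snapshot is standard in variance reduction \citep{katyusha,am}. We replace it by the Gr\"unwald--Letnikov weights of fractional calculus, which act at all time scales at once. Our estimator combines the low-rank control variate of Hutch++ \citep{hutch} with a binary tree over time, as in dynamic trace estimation \citep{wzz}. Trading deflation against Krylov depth also gives cube roots in low-rank approximation \citep{bcw}. \citet{kos} obtain $\tO(\eps^{-2/3})$ products for matrix games. There the unknowns are vectors, so a single product evaluates the data on an iterate, whereas this evaluation is our main obstacle.

Our lower bound uses the invariance of Wishart matrices under adaptive queries \citep{bhsw}, and compares two numbers of degrees of freedom. Rank reduction by random projection is classical \citep{ss,ut}. The exponent $1/3$ comes from applying it to the spectral tail only, in a way that preserves the trace norm. The matching bound uses the counting of sign patterns \citep{saj}.

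\section{Conclusion}

For linear predictors with bounded features, neither the rank $1/\eps$ nor the $1/\eps$ epochs of Frank-Wolfe are needed. A total of $\tO(\eps^{-2/3})$ vector exchanges suffices for every smooth convex loss, and this is optimal for product algorithms. It remains to find the exact exponent for the logistic loss, and a variant simple enough to compete in practice.

\small
\normalsize

\appendix
\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

We work with the rescaled problem. From $\|X\|\le1$ and duality we have, for symmetric $\Delta$,
\begin{equation}\label{eq:norms}
\|\cX^*A\|_\op=\|X^\top A\|_\op\le\|A\|,\qquad\|\cX^*A\|_*\le2\|A\|,\qquad\|\cX\Delta\|\le\|\Delta\|_* .
\end{equation}
The Bregman divergence of $S$ is the quantum relative entropy. It satisfies Pinsker's inequality $\KL(M\|M')\ge\frac12\|M-M'\|_*^2$. Consequently $\|M(A)-M(A')\|_*\le\|A-A'\|/\eta$.

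\medskip\noindent\textbf{Parameters.} Let $c_0=10^{-3}$ and $q=\lceil C_2\ln(p(\kappa+\Lambda+2))\rceil$, and set
\[
\eta=\frac{c_0}{\ln p},\quad u=\frac{c_0}{q\sqrt\kappa},\quad\rho_i=\frac{\Lambda+\sqrt\kappa}{2^i},\quad
\gamma_i=\frac{c_1}{q^5\rho_i},\quad T=\Big\lceil\frac{C_1q^7}u\Big\rceil,\quad\chi=\frac{c_0}{T+\rho_0}.
\]
Let $J$ be the first index with $\rho_J\le c_0\eta/\sqrt\kappa$. We take $c_1$ small, then $C_1$ large, then $C_2$ so large that $q\ge\max(2,\ln p,J+1,1+\log_2T)$. Note that $T=\tO(\sqrt\kappa)$.

\medskip\noindent\textbf{Standard tools.} Below, $E$ is a $p\times p$ matrix, $\delta\le1/2$, and Gaussian means standard Gaussian.
\begin{itemize}
\item[(T1)] With $O(\ln(p/\delta))$ products, the power method finds a unit vector $v$ such that $\|E^\top v\|\ge0.9\|E\|_\op$ with probability $1-\delta$ \citep{kw}.
\item[(T2)] For symmetric $E$ and $b\ge\ln(2/\delta)$ Gaussian vectors $z_l$, the average of $z_l^\top Ez_l$ is within $C\|E\|\sqrt{\ln(2/\delta)/b}$ of $\tr E$ with probability $1-\delta$. This is Bernstein's inequality.
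\item[(T3)] Let $j\ge4$, and let $\Pi$ project onto the span of the images under $E$ of $2j$ Gaussian vectors. With probability $1-6e^{-j}$,
\[
\|(I-\Pi)E\|_\op\le C\min\big(\|E\|_*/j,\ \|E\|/\sqrt j\big),\quad\text{and hence}\quad\|(I-\Pi)E\|\le C\|E\|_*/\sqrt j .
\]
This follows from the bound $C(\sigma_{j+1}+(\frac1j\sum_{l>j}\sigma_l^2)^{1/2})$ of \citet[Corollary~10.9]{hmt}.
\item[(T4)] If $0\prec H\preceq P\preceq bH$ and $P$ is known, preconditioned Chebyshev iteration applies a fixed symmetric matrix lying between $(1-\delta)H^{-1}$ and $(1+\delta)H^{-1}$, using $O(\sqrt b\ln(1/\delta))$ products with $H$.
\item[(T5)] For $j\ge C$ there is a polynomial $f_j$ of degree $j$ with $|e^{-x}-f_j((1+x/j)^{-1})|\le Cj2^{-j}$ for all $x\ge0$. This is due to Saff, Sch\"onhage and Varga; see \citet{osv}.
\end{itemize}
We also use $\E\|Pz\|^2\|Qz\|^2\le3\|P\|^2\|Q\|^2$ for Gaussian $z$ and fixed matrices $P,Q$.

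We analyze the process in which each call to (T1)--(T3) is drawn conditionally on its own success. Take $\delta$ to be a small inverse polynomial in the round budget. The true process can then be coupled to agree with this one, until the budget is spent, with probability $0.99$.

\medskip
The first lemma computes products with the matrices $M(C_t)$, up to an unknown scale.

\begin{lemma}\label{lem:exp}
Let $g\ge1$ and $C_0=0$, and let the workers obtain $C_1,\dots,C_T$ one at a time. Put $V=\sum_t\|C_t-C_{t-1}\|$. With $\tO(T\sqrt g+V/g)$ rounds in total, one can prepare, as each $C_t$ arrives, a symmetric matrix $R_t$ such that
\[
\|R_t^2/\tr R_t^2-M(C_t)\|_*\le\chi,
\]
and such that each product with $R_t$ takes $\tO(\sqrt g)$ rounds. Here $\tO$ also hides powers of $\ln(2+V+g)$.
\end{lemma}

\begin{proof}
Let $G_t=\cX^*C_t$. The master keeps an explicit matrix $\widehat G$, initially zero. At time $t$ it applies (T1) to $E=G_t-\widehat G$. If $\|E^\top v\|\le g/2$ it stops, and then $\|E\|_\op\le g$. Otherwise it adds $vv^\top E$ to $\widehat G$ and repeats.

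To count the updates, use the SVD to write $E=E_1E_2$ with $\|E_1\|^2=\|E_2\|^2=\|E\|_*$ and $\|E_2\|_\op^2=\|E\|_\op$. Then
\[
\|(I-vv^\top)E\|_*\le\tfrac12\big(\|(I-vv^\top)E_1\|^2+\|E_2\|^2\big)
\le\|E\|_*-\frac{\|E^\top v\|^2}{2\|E\|_\op}\le\|E\|_*-\frac g8 .
\]
By \eqref{eq:norms}, the changes of $G_t$ add at most $2V$ to $\|E\|_*$. So there are at most $16V/g$ updates.

Fix $t$, and let $\widehat G_t$ be the symmetric part of the current $\widehat G$. Whenever $H=G_t+sI\succeq\eta I$, the known matrix $P=\widehat G_t+(s+g)I$ satisfies
\[
H\preceq P\preceq H+2gI\preceq(3g/\eta)H .
\]
By (T4), we can solve systems in $H$ in $\tO(\sqrt g)$ rounds.

We next locate the bottom of the spectrum by the usual shift-and-invert search. Start from $s=\|\widehat G_t\|_\op+g+\eta$. Applying (T1) to the approximate inverse gives a number $b\in[\lambda_{\min}(H),2\lambda_{\min}(H)]$. While $b>4\eta$, decrease $s$ by $b/4$ and recompute $b$. Each step multiplies $\lambda_{\min}(H)$ by a factor in $[1/2,3/4]$ and keeps it at least $\eta$. After logarithmically many steps, $\lambda_{\min}(H)\in[\eta,4\eta]$.

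Now $e^{-H/2\eta}$ has spectral norm in $[e^{-2},1]$, and its square is proportional to $M(C_t)$. It suffices to approximate it to spectral error $c\chi/p$. By (T5), this is done by a polynomial of degree $j=O(\ln(p/\chi))$ in $(I+H/(2\eta j))^{-1}$. This polynomial is bounded on $[0,1]$, so its coefficients are at most $C^j$. We may therefore replace the inverse by the matrix of (T4), computed to accuracy $e^{-Cj}$. This defines $R_t$.
\end{proof}

The second lemma turns such products into almost unbiased estimates. For $t\ge1$, let $a(t)$ be the largest power of two dividing $t$, and call $t'=t-a(t)$ the \emph{parent} of $t$.

\begin{lemma}\label{lem:track}
Let $P_0=I/p$, and let $P_1,\dots,P_T$ be adaptively chosen density matrices, each available through products with an unknown positive multiple of it. Define
\[
e_0=0,\qquad e_t=e_{t'}+\|P_t-P_{t'}\|_*/\sqrt{a(t)} .
\]
With $\tO(a(t))$ products and broadcast vectors at time $t$, all machines obtain a matrix $\widehat M_t$ such that
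\[
\|\E_t\,\cX(\widehat M_t-P_t)\|\le\chi,\qquad\E_t\|\cX(\widehat M_t-P_t)\|^2\le e_t^2 .
\]
Here $\E_t$ conditions on everything before the last sampling step of time $t$.
\end{lemma}

\begin{proof}
The values of $a$ along a chain of parents are distinct powers of two, so $e_t\le7$. Put $\omega=1/100$, $a=a(t)$ and $\Delta=P_t-P_{t'}$.

\emph{Scale.} We choose multiples $\widetilde P_t=\theta_tP_t$, starting with $\theta_0=1$. Let $\widehat{\tr}$ be the estimator of (T2) on $\tO(a)$ fresh vectors, so that $\widehat{\tr}P_t\ge1/2$ and $|\widehat{\tr}\Delta|\le\omega\|\Delta\|_*/\sqrt a$. Rescale the available multiple of $P_t$ so that $\widehat{\tr}\widetilde P_t=\widehat{\tr}\widetilde P_{t'}$. Then $|\theta_t/\theta_{t'}-1|\le2\omega\|\Delta\|_*/\sqrt a$. Multiplying along the chain of parents gives
\[
|\theta_t-1|\le3\omega e_t,\qquad\text{and then}\qquad\|\widetilde P_t-\widetilde P_{t'}\|_*\le2\|\Delta\|_* .
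\]

\emph{Control variate.} Let $B_0=I/p$ and $B_t=B_{t'}+\Pi(\widetilde P_t-\widetilde P_{t'})$, with $\Pi$ given by (T3) for this difference. A rank of $\tO(a)$ makes the new Frobenius error at most $2\omega\|\Delta\|_*/\sqrt a$. So $E=\widetilde P_t-B_t$ satisfies $\|E\|\le2\omega e_t$.

\emph{Sampling.} Draw Gaussian vectors $z_0,\dots,z_b$, with $b=\lceil\log_2(1/\chi)\rceil$, and set
\[
\zeta_l=1-\tr B_t-z_l^\top Ez_l,\qquad\psi=\sum_{j=0}^b\prod_{l=1}^j\zeta_l,\qquad
\widehat M_t=\psi\,(B_t+z_0z_0^\top E).
\]
Since $\E_t\zeta_l=1-\theta_t$, independence gives $\E_t\widehat M_t=(1-(1-\theta_t)^{b+1})P_t$. This proves the first bound.

For the second, write $|\cdot|_2$ for the root mean square under $\E_t$. We have $|\zeta_l|_2^2\le(1-\theta_t)^2+2\|E\|^2\le(5\omega e_t)^2$, so $|\psi-1|_2\le10\omega e_t\le1$. Let $Z=\cX(B_t+z_0z_0^\top E)$. It has mean $\theta_t\cX P_t$ and variance at most $12\|X\|^2\|E\|^2$, so $|Z-\cX P_t|_2\le10\omega e_t$. As $\psi$ and $Z$ are independent and $\|\cX P_t\|\le1$,
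\[
|\psi Z-\cX P_t|_2\le|\psi|_2\,|Z-\cX P_t|_2+|\psi-1|_2\le30\omega e_t\le e_t.\qedhere
\]
\end{proof}

Algorithm~\ref{alg} applies Lemma~\ref{lem:track} to $P_t=R_t^2/\tr R_t^2$. To bound the total variance, set $M_t=I/p$ for $t\le0$ and define the energy
\[
\mathcal E_k=\sum_{t=1}^k\sum_{j\ge1}\frac{\|M_t-M_{t-j}\|_*^2}{j^2}.
\]

\begin{lemma}\label{lem:energy}
For every $k\le T$, we have $\sum_{t\le k}e_t^2\le Cq^4\mathcal E_k+Cq$.
\end{lemma}

\begin{proof}
Each $e_t$ is a sum of at most $q$ terms. The term of index $s$ occurs only for $t\in[s,s+a(s))$. By Cauchy--Schwarz and $\|P_s-M_s\|_*\le\chi$,
\[
\sum_{t\le k}e_t^2\le q\sum_{s\le k}\|P_s-P_{s'}\|_*^2\le2q\sum_{s\le k}\|M_s-M_{s'}\|_*^2+8q .
\]
Fix $s$, let $a=a(s)$, and let $\mathcal E(s)$ be the part of $\mathcal E_k$ in which both indices lie in $(s-2a,s]$. Consider two subintervals of $(s-2a,s]$, each with at least $j$ integers, contained in a common interval of $2j$ integers. By convexity, the averages of $M_t$ over them are at squared trace distance at most $8\mathcal E(s)$.

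Apply this to consecutive members of the chain
\[
(s-1,s],\ (s-2,s],\ (s-4,s],\dots,(s-a,s],\ (s'-a,s'],\dots,(s'-2,s'],\ (s'-1,s'].
\]
There are at most $2q$ links, so $\|M_s-M_{s'}\|_*^2\le32q^2\mathcal E(s)$. For fixed $a$, the intervals $(s-2a,s]$ with $a(s)=a$ are disjoint. Hence $\sum_{s\le k}\mathcal E(s)\le q\,\mathcal E_k$.
\end{proof}

We now show that the long memory pays for this energy.

\begin{lemma}\label{lem:stage}
Fix a stage and drop the index $i$. Let $A^*$ minimize $h+\Psi$, and suppose $\|A_0-A^*\|\le\rho$. Then
\[
\E\Big\|\frac1T\sum_{t=1}^TA_t-A^*\Big\|^2\le\frac{Cq^6\rho^2}{uT},\qquad
\E\sum_{t=1}^T\|C_t-C_{t-1}\|\le\|A_0\|+CT .
\]
\end{lemma}

\begin{proof}
\emph{The weights.} Let $\nu=1-1/q$. The $\tau_j$ are positive and sum to one. Their tails are $\bar\tau_j=\sum_{l>j}\tau_l=\prod_{l=1}^j(1-\nu/l)$, and $\tau_j=\nu\bar\tau_{j-1}/j$. For $j\ge1$ we have $\bar\tau_j\ge1/(qj)$. The partial sums of the tails have generating function $(1-z)^{-1-1/q}$. Therefore
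\begin{equation}\label{eq:weights}
\tau_j\ge\frac1{2qj^2},\qquad\sum_{j=0}^{T-1}\bar\tau_j=\prod_{l=1}^{T-1}\Big(1+\frac1{ql}\Big)\le e .
\end{equation}

\emph{One epoch.} Put $\bar A_t=2A_t-A_{t-1}$, $\delta_t=A_t-A_{t-1}$, $\xi_t=\cX(\widehat M_t-M_t)$ and $M^*=M(A^*)$. The recursion for $C_t$ is the optimality condition saying that $M_t$ minimizes, over density matrices,
\[
\gamma\big(\langle\cX M,\bar A_{t-1}\rangle+\eta S(M)\big)+\sum_{j\ge1}\tau_j\KL(M\|M_{t-j}).
\]
With $D_t=\KL(M^*\|M_t)$, the three-point inequalities for the two updates read
\begin{align*}
\langle\cX(M_t-M^*),\bar A_{t-1}\rangle+\eta(S(M_t)-S(M^*))
&\le\frac1\gamma\sum_j\tau_j\big(D_{t-j}-D_t-\KL(M_t\|M_{t-j})\big),\\
h(A_t)-h(A^*)-\langle\cX M_t+\xi_t,A_t-A^*\rangle
&\le\frac{\|A_{t-1}-A^*\|^2-\|A_t-A^*\|^2-\|\delta_t\|^2}{2\rho}.
\end{align*}
The function $\mathcal L(M,A)=\langle\cX M,A\rangle+\eta S(M)-h(A)$ has the saddle point $(M^*,A^*)$. The two left sides add up to
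\[
\big[\mathcal L(M_t,A^*)-\mathcal L(M^*,A_t)\big]-\langle\cX(M_t-M^*),\delta_t-\delta_{t-1}\rangle-\langle\xi_t,A_t-A^*\rangle .
\]
The bracket is at least $\frac u{2\rho}\|A_t-A^*\|^2$, because $h$ is $(u/\rho)$-strongly convex.

\emph{Summation.} Sum over $t\le k$. Each $D_t$ with $t\ge1$ gets a nonpositive total coefficient, and $D_t\le\ln p$ for $t\le0$. By \eqref{eq:weights} and Pinsker's inequality, the first right sides sum to at most $(e\ln p-\mathcal E_k/(4q))/\gamma$. Since $\delta_0=0$, summation by parts gives
\begin{align*}
\sum_{t\le k}\langle\cX(M_t-M^*),\delta_t-\delta_{t-1}\rangle
&=\langle\cX(M_k-M^*),\delta_k\rangle-\sum_{t<k}\langle\cX(M_{t+1}-M_t),\delta_t\rangle\\
&\le\rho(4+\mathcal E_k)+\frac1{4\rho}\sum_{t\le k}\|\delta_t\|^2 .
\end{align*}
For the noise we use
\[
\langle\xi_t,A_t-A^*\rangle\le\rho\|\xi_t\|^2+\frac{\|\delta_t\|^2}{4\rho}+\langle\xi_t,A_{t-1}-A^*\rangle .
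\]
The terms $\|\delta_t\|^2$ cancel. Lemma~\ref{lem:track} gives $\|\E_t\xi_t\|\le2\chi$ and $\E_t\|\xi_t\|^2\le2e_t^2+2\chi^2$.

Let $r_t^2=\E\|A_t-A^*\|^2$ and $r=\max_{0\le t\le T}r_t$. This is finite because proximal maps are nonexpansive. By Lemma~\ref{lem:energy},
\[
\frac u{2\rho}\sum_{t=1}^kr_t^2+\frac{r_k^2}{2\rho}
\le\frac{e\ln p}\gamma+Cq\rho+\Big(Cq^4\rho-\frac1{4q\gamma}\Big)\E\,\mathcal E_k+2\chi Tr .
\]
For $c_1$ small, the coefficient of $\E\,\mathcal E_k$ is negative, and the right side is at most $Cq^6\rho+r$. Maximizing over $k$ gives $r\le Cq^3\rho$. Taking $k=T$ and using convexity gives the first claim.

\emph{Path length.} Let $b=\gamma\eta$. Solving the recursion gives
\[
C_t=\sum_{j=0}^{t-1}w_j\bar A_{t-1-j},\qquad\sum_{j\ge0}w_jz^j=\frac b{b+(1-z)^\nu}.
\]
For $0<\nu<1$, Cauchy's formula around the negative axis yields
\[
\frac1{b+x^\nu}=\int_0^\infty\frac{f(y)\,dy}{x+y},\qquad f(y)=\frac{y^\nu\sin\pi\nu}{\pi\,|b+y^\nu e^{\mathrm i\pi\nu}|^2}\ge0 .
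\]
So $w_j=b\int f(y)(1+y)^{-j-1}dy$ is nonnegative and nonincreasing in $j$. Also $\sum_jw_j=1$ and $w_0\le b$. With $w_{-1}=0$,
\[
C_t-C_{t-1}=w_{t-1}A_0+\sum_{j=0}^{t-1}(w_j-w_{j-1})(\bar A_{t-1-j}-A_0).
\]
We have $\sum_j|w_j-w_{j-1}|\le2b$ and $\E\|\bar A_t-A_0\|\le4r$. The expected length is thus at most $\|A_0\|+8brT$, and $br\le C$.
\end{proof}

We can now prove the theorem.

\medskip\noindent\textbf{The stages.} Let $A_i^*$ minimize $h_i+\Psi$ for $-1\le i\le J$, with $h_J$ defined by the same rule as the others. The function $\phi^*(A)+\|X^\top A\|_\op$ is $(1/\kappa)$-strongly convex and is minimized at $\nabla\phi(XW^*)$. It exceeds $\phi^*+\Psi$ by an amount in $[0,\eta\ln p]$. Hence
\[
\|A^{(0)}-A^*_{-1}\|\le\Lambda+\sqrt{2\kappa\eta\ln p}\le\rho_0 .
\]
Suppose that $\|A^{(i)}-A^*_{i-1}\|\le\rho_i$. The point $A_i^*$ is the image of $A^{(i)}$ under a proximal map that fixes $A^*_{i-1}$. Such maps are firmly nonexpansive, so
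\begin{equation}\label{eq:firm}
\|A^*_i-A^{(i)}\|^2+\|A_i^*-A^*_{i-1}\|^2\le\rho_i^2 .
\end{equation}
Thus Lemma~\ref{lem:stage} applies to stage $i$. By Markov's inequality and the choice of $C_1$, two things hold except with probability $1/(50q)$. First, $\|A^{(i+1)}-A_i^*\|\le\rho_{i+1}$. Second, the path length is at most $100q(\|A^{(i)}\|+CT)$. So all stages succeed with probability at least $0.98$, and we assume that they do.

By \eqref{eq:firm}, $\|A^{(i)}\|\le3\rho_0$ and $\|A_J^*-A^{(i)}\|\le2\rho_i$ for all $i\le J$. Put $A^\circ=A_J^*$. Its optimality condition says that $A^\circ=\nabla\phi(Z^\circ)$, where
\begin{equation}\label{eq:Z}
Z^\circ=\cX M(A^\circ)-\sum_{i=0}^J\frac u{\rho_i}(A^\circ-A^{(i)}),\qquad\text{so}\qquad\|Z^\circ-\cX M(A^\circ)\|\le2qu .
\end{equation}
Let $H=\cX^*A^{(J)}+\|X^\top A^{(J)}\|_\op I\succeq0$. Weak duality gives $F(W^*)\ge\phi(Z^\circ)-\langle A^\circ,Z^\circ\rangle-\|X^\top A^\circ\|_\op$. By smoothness and $\|A^\circ-A^{(J)}\|\le\rho_J$, every density matrix $\widehat M$ therefore satisfies
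\begin{equation}\label{eq:gap}
F(2\widehat M_{12})-F(W^*)\le\frac\kappa2\|\cX\widehat M-Z^\circ\|^2+\langle H,\widehat M\rangle+2\rho_J .
\end{equation}

\medskip\noindent\textbf{Rounding.} Apply Lemma~\ref{lem:exp} to $A^{(J)}$ to obtain $R$. The construction below does not depend on the scale of $R$, so assume $\tr R^2=1$. The minimizing property of $M(A^{(J)})$ gives $\langle H,M(A^{(J)})\rangle\le\eta\ln p$. Hence $\langle H,R^2\rangle\le\eta\ln p+6\rho_0\chi\le7c_0$.

Let $k=\lceil C_3\sqrt\kappa\rceil$, and take $\Pi$ from (T3) with $E=R$ and $j=k$. Then $Q=R(I-\Pi)R$ has trace at most $1$ and spectral norm at most $C/k$. For Gaussian $z_1,\dots,z_k$, set
\[
v_l=R(I-\Pi)z_l,\qquad\check M=R\Pi R+\frac1k\sum_{l=1}^kv_lv_l^\top,\qquad\widehat M=\check M/\tr\check M .
\]
This density matrix has rank at most $3k$. Given $\Pi$, we have $\E\check M=R^2$ and
\[
\E\|\cX(\check M-R^2)\|^2\le\frac{12}k\|X\|^2\|Q\|_\op\tr Q\le\frac C{k^2},\qquad
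\E(\tr\check M-1)^2=\frac{2\|Q\|^2}k\le\frac C{k^2}.
\]
By Markov's inequality, with probability $0.9$ we get both $\|\cX(\widehat M-R^2)\|\le C/k$ and $\langle H,\widehat M\rangle\le60\cdot7c_0$. Using \eqref{eq:Z}, and taking $C_3$ large,
\[
\|\cX\widehat M-Z^\circ\|\le C/k+\chi+\rho_J/\eta+2qu\le1/\sqrt\kappa .
\]
So the right side of \eqref{eq:gap} is at most $0.5+0.42+2\rho_J<1$. Including the coupling, the total failure probability is at most $0.13$.

\medskip\noindent\textbf{Number of rounds.} There are at most $q$ stages, and $\sum_{t\le T}a(t)\le qT$. So the algorithm, including the rounding, uses $\tO(\sqrt\kappa)$ products with the matrices $R_t$ and as many broadcasts. Each stage has path length $\tO(\Lambda+\sqrt\kappa)$. By Lemma~\ref{lem:exp}, the number of rounds is
\[
\tO\big(\sqrt{\kappa g}+(\Lambda+\sqrt\kappa)/g\big).
\]
The choice $g=\max\{1,(\Lambda/\sqrt\kappa)^{2/3}\}$ gives the theorem.\qed

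\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Let $k$ be a positive multiple of $4$, and let $D\ge800k$. We split the $k+D$ coordinates into a block $0$ of size $k$ and a block $1$ of size $D$. Let $\Gamma=[\Gamma_0\ \Gamma_1]$ be a Gaussian matrix with $k+D$ columns. We first show that it is hard to find many approximate null vectors of $\Gamma$.

\begin{lemma}\label{lem:wishart}
Let $\Gamma$ have $D-k$ rows, and let $c_2=e^{-46}/400$. Consider a randomized algorithm that makes at most $2D/5$ adaptive products with $\Gamma^\top\Gamma$. With probability more than $1/2$, it fails to output a matrix $U\in\R^{(k+D)\times k/2}$ whose upper block satisfies $U_0^\top U_0=I$ and for which $\|\Gamma U\|^2\le c_2k^2$.
\end{lemma}

\begin{proof}
By averaging, we may assume that the algorithm is deterministic. Add the columns of $U$ as queries. There are then at most $D/2$ queries, and the answers determine success. We may take the queries to be orthonormal. Let $\mathbb P_0$ and $\mathbb P_1$ be the laws of the answers when $\Gamma$ has $D-k$ and $D+4k$ rows.

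Suppose $\Gamma$ has $\nu$ rows. In an orthonormal basis starting with the first query,
\[
\Gamma^\top\Gamma=\begin{pmatrix}a&\sqrt a\,z^\top\\\sqrt a\,z&zz^\top+\Gamma'^\top\Gamma'\end{pmatrix},
\]
where $a\sim\chi^2_\nu$, $z$ is Gaussian, $\Gamma'$ is Gaussian with $\nu-1$ rows, and the three are independent. Later queries are equivalent to queries to $\Gamma'^\top\Gamma'$. By induction, the answers are a function of independent variables $\chi^2_\nu,\chi^2_{\nu-1},\dots$ and of Gaussian vectors. This function does not depend on $\nu$.

The divergence from $\chi^2_{2x}$ to $\chi^2_{2x+2y}$ is a Bregman divergence of the log-gamma function. It is at most $y^2/(2(x-1))$ for $x>1$ and $y\ge0$. Here $y=5k/2$ and $x-1\ge D/5$ at every step. Summing gives
\[
\KL(\mathbb P_0\|\mathbb P_1)\le8k^2 .
\]

Now let $\Gamma$ have $D+4k$ rows. Project $\Gamma_0$ onto the orthogonal complement of the range of $\Gamma_1$. This gives a $4k\times k$ Gaussian matrix $G$, and success implies $\|GU_0\|^2\le c_2k^2$. In that case the $k/2$ smallest eigenvalues of $G^\top G$ sum to at most $c_2k^2$. By a Chernoff bound, $\|G\|^2\le100k^2$ except with probability $e^{-23k^2}$. When both bounds hold, the AM--GM inequality gives
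\[
\det G^\top G\le(400c_2)^{k/2}k^k .
\]
This determinant is distributed as a product of independent variables $\chi^2_{4k},\dots,\chi^2_{3k+1}$. Since $\E(\chi^2_\nu)^{-k}=\prod_{l=1}^k(\nu-2l)^{-1}$, we have $\E(\det G^\top G)^{-k}\le k^{-k^2}$. Markov's inequality then gives $\mathbb P_1(\text{success})\le2e^{-23k^2}$.

If $\mathbb P_0(\text{success})\ge1/2$, data processing would give $\KL(\mathbb P_0\|\mathbb P_1)\ge\frac12(23k^2-\ln2)-\ln2>8k^2$, a contradiction.
\end{proof}

\noindent\textbf{The instance.} Let $k$ be the largest multiple of $4$ for which $s=\mu/(2k)$ is at least $\sqrt{200\eps}$. Then $s\le2\sqrt{200\eps}$. Let $D$ be the largest integer with
\begin{equation}\label{eq:D}
27\cdot10^6\,sD^3\le c_2k^3 .
\end{equation}
Then $D=\Theta(\mu\eps^{-2/3})$. For $\eps\le c$ we also have $D\ge800k$ and $s\le1/2$. We take $n=d=m=k+D$. Larger dimensions follow by padding with zeros, since restricting a solution to the original block increases neither its loss nor its trace norm.

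Let $\Gamma$ have $D-k$ rows. Put $\alpha=10^{-3}\sqrt{k/D}$ and
\begin{gather*}
Q=\diag(\alpha I_k,I_D),\qquad E=\diag(I_k,0),\qquad H=\frac{Q\Gamma^\top\Gamma Q}{9D},\\
X=\diag\Big(\frac{I_k}{\sqrt{2k}},\frac{I_D}{\sqrt{2D}}\Big),\qquad Y=\frac{X^{-1}(I-H)}{4D}+sXE .
\end{gather*}
A product with $[X\ Y]^\top[X\ Y]$ takes two products with $\Gamma^\top\Gamma$.

Propositions 10.1 and 10.2 of \citet{hmt} give, for the pseudoinverse $\Gamma_1^+$,
\[
\E\|\Gamma_1^+\Gamma_0\|_\op\le\E\|\Gamma_1^+\|+\sqrt k\,\E\|\Gamma_1^+\|_\op
\le\sqrt{\frac{D-k}{k-1}}+e\sqrt{\frac Dk}\le5\sqrt{\frac Dk}.
\]
Also $\|\Gamma\|_\op\le3\sqrt D$ except with probability $e^{-D/2}$. So with probability at least $0.9$ we have $0\preceq H\preceq I$, and $B=-\alpha\Gamma_1^+\Gamma_0$ satisfies $\|B\|_\op\le1/10$. Assume both. Then $\|X\|=1$ and $\|Y\|\le1/2+s\le1$, so the instance is valid. Up to an additive constant, its objective is
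\begin{equation}\label{eq:Phi}
\Phi(W)=\frac12\|X(W-sE)\|^2+\frac{\mu-\langle I-H,W\rangle}{4D}.
\end{equation}
Both terms are nonnegative on the feasible set.

\medskip\noindent\textbf{A good solution exists.} Let $V=\binom{I_k}{B}$, and let $\Pi$ project onto the $k$-dimensional space $\{0\}\oplus\ker\Gamma_1$. Then $HV=0$ and $H\Pi=0$. The matrix
\[
W^\circ=sVV^\top+(\mu-s\|V\|^2)\,\Pi/k
\]
is positive semidefinite, with trace $\mu$ and spectral norm at most $4s$. So the second term of \eqref{eq:Phi} vanishes at $W^\circ$, and $\|W^\circ\|^2\le8ks^2$. Hence
\[
\Phi(W^\circ)\le\frac{s^2\|B\|^2}{4k}+\frac{8ks^2}{4D}\le\frac{s^2}{200}.
\]
Every $\eps$-solution $W$ therefore has $\Phi(W)\le s^2/100$.

\medskip\noindent\textbf{Extracting null vectors.} Take an SVD $W=\sum_l\sigma_lu_lv_l^\top$, and write $W=PR^\top$, where $P$ and $R$ have columns $\sqrt{\sigma_l}u_l$ and $\sqrt{\sigma_l}v_l$. We have
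\[
u_l^\top(I-H)v_l\le(1-u_l^\top Hu_l)^{1/2}\le1-\tfrac12u_l^\top Hu_l .
\]
So the second term of \eqref{eq:Phi} gives $\tr P^\top HP\le2Ds^2/25$.

The first term gives $\|W_{00}-sI\|^2\le ks^2/25$. Thus at most $4k/25$ singular values of $W_{00}=P_0R_0^\top$ are below $s/2$. Moreover $\|R_0\|^2\le\mu=2ks$. By Weyl's inequality for products,
\[
s/2\le\sigma_{3k/4}(W_{00})\le\sigma_{k/2}(P_0)\,\sigma_{k/4+1}(R_0)\le\sigma_{k/2}(P_0)\sqrt{8s}.
\]
From the SVD of $P_0$ we obtain a matrix $Z$ with $k/2$ columns such that $P_0Z$ has orthonormal columns and $\|Z\|_\op^2\le32/s$. The matrix $U=QPZ/\alpha$ is computed from $W$ alone. It satisfies $U_0^\top U_0=I$, and by \eqref{eq:D},
\[
\|\Gamma U\|^2\le\frac{9D}{\alpha^2}\cdot\frac{32}s\cdot\frac{2Ds^2}{25}\le\frac{27\cdot10^6\,sD^3}k\le c_2k^2 .
\]
An algorithm for least squares with at most $D/5$ products would thus solve the task of Lemma~\ref{lem:wishart} with probability at least $0.9\cdot\frac23>\frac12$. This is impossible.\qed

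\section{Proof of Theorem~\ref{thm:rank}}\label{app:rank}

\noindent\textbf{Multi-task least squares.} The upper bound is part of Theorem~\ref{thm:upper}. For the lower bound, take $r=\lfloor\mu/(3\sqrt\eps)\rfloor$, $X=I_r/\sqrt r$ and $Y=(\mu/r)X$. Then $\|Y\|\le1$, and the feasible matrix $(\mu/r)I_r$ has zero loss. Every matrix of rank at most $r/2$ has loss at least $\mu^2/(4r^2)>\eps$.

\medskip\noindent\textbf{Multinomial logistic regression, upper bound.} Let $W$ be feasible, and let $r=\lceil C(\mu^2/\eps)^{1/3}\rceil$. Write $W=W_r+U\Sigma V^\top$, where $W_r$ contains the $r$ leading terms of the SVD. Then $\|\Sigma\|_\op\le\mu/r$. For independent uniform sign vectors $z_1,\dots,z_r$, set
\[
W'=W_r+U\Sigma^{1/2}\Big(\frac1r\sum_{j=1}^rz_jz_j^\top\Big)\Sigma^{1/2}V^\top .
\]
This matrix has rank at most $2r$ and mean $W$. The factor in parentheses is positive semidefinite with unit diagonal, so $\|W'\|_*=\|W\|_*$.

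Fix an example $x$ and a class $l$, and let $a=\Sigma^{1/2}U^\top x$ and $b=\Sigma^{1/2}V^\top e_l$. The score of class $l$ changes by
\[
\Delta_l=\frac1r\sum_{j=1}^r\big((a^\top z_j)(b^\top z_j)-a^\top b\big).
\]
The summands are independent and centered, with subexponential norm at most $C\|a\|\|b\|\le C\mu/r$. Our choice of $r$ ensures $\mu/r^2\le c$, so $\ln\E e^{\Delta_l}\le C\mu^2/r^3$.

Let $\pi$ be the softmax of $W^\top x$. The loss on $(x,y)$ changes by $\ln\sum_l\pi_le^{\Delta_l}-\Delta_y$. By Jensen's inequality, this has mean at most $C\mu^2/r^3\le\eps$. Hence $\E F(W')\le F(W)+\eps$. Taking $W=W^*$ proves the bound.

\medskip\noindent\textbf{Multinomial logistic regression, lower bound.} The $r\times r$ matrices of rank at most $j$ have at most $(Cr/j)^{2rj}$ sign patterns \citep{saj}. For $j\le cr$, this is at most $e^{r^2/10}$. A random sign matrix differs from a given pattern in fewer than $r^2/4$ entries with probability at most $e^{-r^2/8}$. So some $\Xi\in\{\pm1\}^{r\times r}$ differs in sign from every matrix of rank at most $cr$ in at least $r^2/4$ entries.

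Let $\theta=\mu r^{-3/2}$, and suppose $\theta\le1$. The matrix $W^\circ=\theta\Xi$ is feasible, since $\|W^\circ\|_*\le\sqrt r\|W^\circ\|=\mu$. Draw $x=e_i$ uniformly, and draw the label from the softmax $\pi_i$ of row $i$ of $W^\circ$. All probabilities $\pi_{il}$ are at least $e^{-2}/r$.

For another matrix $W$, let $\Delta_{il}$ be the logarithm of the ratio of its predicted probability to $\pi_{il}$. Then $\Delta=W+a\mathbf 1^\top-W^\circ$ for some vector $a$, and
\[
F(W)-F(W^\circ)=\frac1r\sum_{i,l}\pi_{il}\big(e^{\Delta_{il}}-1-\Delta_{il}\big).
\]
If $W$ has rank at most $cr-1$, then $|\Delta_{il}|\ge\theta$ on a quarter of the entries. The right side is then at least $c\theta^2=c\mu^2/r^3$.

Take $r=\lfloor c'(\mu^2/\eps)^{1/3}\rfloor$ with $c'$ so small that this is at least $2\eps$. The hypothesis on $\eps$ ensures that $r$ is large and $\theta\le1$. Finally, approximate the label probabilities by rationals. This gives a finite dataset and changes $F$ by less than $\eps/2$ on the compact feasible set. No matrix of rank at most $cr-1$ is then an $\eps$-solution.\qed

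\end{document}
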